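\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\title{Minimax Regret for Contextual Combinatorial Semi-Bandits\\
with Linear Payoff Functions and Any Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual combinatorial semi-bandit with linear payoff functions, a learner
repeatedly selects $k$ out of $N$ arms with $d$-dimensional features, subject to
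constraints. \citet{takemura21} bounded the regret over $T$ rounds by
$\tilde O(d\sqrt{kT}+dk)$ and gave a matching lower bound. That lower bound uses
exponentially many arms, although the learner has to read every arm in every
round. We determine the minimax regret for all $d$, $k$, $T$ and $N\ge 2k$, up to
logarithmic factors, when the features may be chosen adaptively. With polynomially
many arms and $K=\min\{N/k,d\}$, it is the smaller of $kT$ and
\[
K^{1/4}\sqrt{dkT}+\min\bigl\{(d^2k^2KT)^{1/3},\ d\sqrt k\,(KT)^{1/4}\bigr\}+dk .
\]
The leading term improves by a factor between $d^{1/4}$ and $\sqrt d$. The middle
term creates ranges of $T$ in which the minimax regret grows as $T^{1/3}$ or
$T^{1/4}$. Our algorithm is deterministic, runs in polynomial time, calls the
optimization oracle once per round, and allows monotone Lipschitz objectives and
approximation oracles.
\end{abstract}

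\section{Introduction}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
 & Scope & Upper bound & Matching lower bound\\ \midrule
\citet{takemura21} & all $k,R,B$ & $\tilde O(Rd\sqrt{kT}+Bdk)$ & for $N\ge k2^{d}$\\
\citet{jin26} & $k=R=B=1$ & $\tilde O((K\nu)^{1/4}\sqrt{dT})$ & for $T\ge d^2$\\
This work & all $k,R,B$ & $\tilde O(\Phi)$, see \eqref{eq:Phi} & for all $N\ge2k$ and all $T$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for adaptively chosen features. $R$ is the noise level and
$B$ bounds the mean rewards. The notation $\tilde O(\cdot)$ does not hide $\log N$.}
\label{tab:summary}
\end{table}

We study the contextual combinatorial semi-bandit problem with linear payoff
functions, or CCS problem \citep{qin14,takemura21}. In each of $T$ rounds, the
learner is shown $N$ arms with feature vectors in $\mathbb R^d$ and a family of
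feasible $k$-element sets of arms. It plays one of these sets and sees a noisy
reward for each arm in it. The mean reward of an arm is an unknown linear function
of its features. The case $k=1$ is the linear bandit (LB) problem. Large $k$ arises
when a system recommends many items at once or updates its model only periodically.

Table~\ref{tab:summary} lists the closest known results. For the CCS problem, the
best general regret bound is $\tilde O(Rd\sqrt{kT}+Bdk)$, due to
\citet{takemura21}. It holds even if the features are chosen adaptively, and it
covers nonlinear objectives and approximation oracles. \citet{chan21} obtain the
same rate for parallel linear bandits. \citet{qin26} prove
$O(\sqrt{kNT\log|\mathcal H|})$ for a general class $\mathcal H$ of reward
functions, which corresponds to $\tilde O(\sqrt{dkNT})$ for a discretized linear
class.

The lower bound of \citet{takemura21} takes every vertex of a hypercube as an arm,
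so it leaves open what is possible when the arms can be listed. For the LB problem,
fewer arms do help. If the features are fixed in advance and $N$ is polynomial, the
regret is $\sqrt{dT}$ up to logarithmic factors \citep{chu11,li19}. For adaptively
chosen features, \citet{jin26} showed that the optimal rate for $T\ge d^2$ is
$(K\nu)^{1/4}\sqrt{dT}$, where, for general $k$, we write
\[
K=\min\{N/k,\ d\},\qquad \nu=\min\{1+\log(N/k),\ d\}.
\]
This does not settle the CCS problem. There can be $2^{\Omega(k)}$ feasible sets, so
treating each of them as an LB arm gains nothing once $k\ge d$. Jin's algorithms
also enumerate exponentially many experts and need a linear objective. Finally, his
mean rewards are at most the noise level, whereas a sum of $k$ rewards has mean up
to $Bk$ and noise level $R\sqrt k$. This last difference turns out to change the
answer.

We make two contributions. Define
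\begin{equation}\label{eq:Phi}
\begin{gathered}
\Phi_1=R(K\nu)^{1/4}\sqrt{dkT},\qquad
\Phi_2=\min\bigl\{(R^2Bd^2k^2KT)^{1/3},\ Rd\sqrt k\,(KT)^{1/4}\bigr\},\\
\Phi=\min\{\Phi_1+\Phi_2+Bdk,\ BkT\}.
\end{gathered}
\end{equation}
First, we give an efficient algorithm with regret $\tilde O(\Phi)$ for arbitrary
constraints, monotone Lipschitz objectives and approximation oracles
(Theorem~\ref{thm:main}). Since $\nu\le K\le d$, we always have
$\Phi=O(Rd\sqrt{kT}+Bdk)$. For $T\ge d^2$ we have $\Phi_2\le\Phi_1$, and the
leading term improves by the factor $\sqrt d/(K\nu)^{1/4}$. Up to logarithms, this
factor is at least $d^{1/4}$ for polynomial $N$, and it is $\sqrt d$ for $N=O(k)$.

Second, we prove a lower bound of $\Omega(\Phi/\log(2dT))$
(Theorem~\ref{thm:lower}). In particular, $\Phi_2$ is necessary. This term does not
affect the order of $\Phi$ when $B\sqrt k\le R$, so it cannot be seen in Jin's
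setting. It does matter for combinatorial problems. For example, let $R=B=1$ and
$N=dk$. The minimax regret is $\tilde\Theta(d^{4/3}T^{1/3})$ if $k=\sqrt d$ and
$d^{5/4}\le T\le d^2$, and it is $\tilde\Theta(d^{7/4}T^{1/4})$ if $k=d$ and
$d\le T\le d^2$.

For the upper bound, we no longer require every reward estimate to be optimistic.
We require only that the total shortfall be small. Each arm that has been shown,
whether played or not, is tested against the rewards that arrive afterwards, and
the least squares estimate is constrained to pass all these tests. The exploration
bonus comes from a second design matrix, which loses a little information about
each arm that is shown. For the lower bound, we hide a good set of arms in a few
randomly chosen time intervals. The learner must either search in every interval or
miss these sets.

Several ingredients come from earlier work. Correcting the ridge estimate along the
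arms shown, and the resulting fourth-root trade-off, are due to \citet{jin26}, whose
method for finding the corrections is different. Our lower bounds build on his
Gaussian planting argument and his product construction. Hiding rare intervals is
a device from switching bandits \citep{garivier11}. Our tests use a variant of the
decorrelating weights of \citet{deshpande18}. The second design matrix is inspired
by barrier arguments for sparsification \citep{batson12} and by deterministic apple
tasting \citep{chase24}. Capping the estimates at $B$ and counting the arms with
wide confidence intervals follow \citet{takemura21}.

\section{Problem Setting}

An unknown vector $\theta^*\in\mathbb R^d$ is fixed. In round $t\in[T]$, the
environment presents features $X_t=\{x_t(i)\}_{i\in[N]}$ and a nonempty family
$S_t$ of $k$-element subsets of $[N]$. Both may depend on $\theta^*$, on the past,
and on the environment's own randomness. The learner plays $I_t\in S_t$ and observes
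$r_t(i)=r_t^*(i)+\eta_t(i)$ for $i\in I_t$, where
$r^*_t(i)={\theta^*}^\top x_t(i)$. It knows $T$ and positive numbers $R,L,S,B$ such
that $\|x_t(i)\|_2\le L$, $\|\theta^*\|_2\le S$ and $|r_t^*(i)|\le B$. Let $\cF_t$
be generated by everything that precedes the noise of round $t$, including $I_t$.

\begin{assumption}\label{asm:noise}
For all $\cF_t$-measurable numbers $(c_i)_{i\in I_t}$,
\[
\E\Bigl[\exp\Bigl(\sum_{i\in I_t}c_i\eta_t(i)-\frac{R^2}{2}\sum_{i\in I_t}c_i^2\Bigr)
\Bigm|\cF_t\Bigr]\le1 .
\]
\end{assumption}

This holds if each noise term is $R$-sub-Gaussian given $\cF_t$ and the earlier
terms of its round. \citet{takemura21} state their assumption for each term
separately, but their proof uses this sequential form, because it passes the
rewards one by one to the inequality of \citet{abbasi11}. Some joint condition is
needed for their bound as well as ours. If $k$ copies of each LB arm share one noise
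term, the regret can be $\Omega(Rdk\sqrt T)$.

The value of a set $I$ under a reward vector $r\in\mathbb R^N$ is $f_{r,X}(I)$. The
basic example is $\sum_{i\in I}r(i)$. We use the conditions of \citet{takemura21}.

\begin{assumption}\label{asm:f}
For all $t$ and $I\in S_t$, the map $r\mapsto f_{r,X_t}(I)$ is nondecreasing in each
coordinate, and $|f_{r,X_t}(I)-f_{r',X_t}(I)|\le C\sum_{i\in I}|r(i)-r'(i)|$.
\end{assumption}

An oracle $\mathcal O_{S_t}(r,X_t)$ returns a set in $S_t$ whose value under $r$ is
at least $\alpha\in(0,1]$ times the maximum. With $I_t^*$ a maximizer of
$f_{r_t^*,X_t}$ over $S_t$, the $\alpha$-regret is
\[
R^\alpha(T)=\sum_{t\in[T]}\bigl(\alpha f_{r_t^*,X_t}(I_t^*)-f_{r_t^*,X_t}(I_t)\bigr).
\]
We write $\|x\|_M=\sqrt{x^\top Mx}$ and $z_+=\max\{z,0\}$. The notation
$\tilde O(\cdot)$ hides polylogarithmic factors in $d$, $k$, $T$, $LS/R$ and
$1/\delta$, where $\delta\in(0,1)$ is the failure probability.

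\section{Analysis of Reward Estimates}

\subsection{Existing Analyses}

Let $\lambda=R^2d/S^2$ and $\Gamma=d\log(e+L^2kT/(d\lambda))$, and define
\[
A_t=\sum_{i\in I_t}x_t(i)x_t(i)^\top,\qquad V_t=\lambda I+\sum_{s\le t}A_s,\qquad
w_t(i)=\|x_t(i)\|_{V_{t-1}^{-1}} .
\]
The C${}^2$UCB algorithm \citep{qin14} adds a bonus of order $R\sqrt d\,w_t(i)$ to
the ridge estimate of each reward. \citet{takemura21} replace the result by $B$ when
$w_t(i)^2>1/k$, and they prove the following.

\begin{theorem}[Theorem 4 of \citealp{takemura21}]\label{thm:old}
With probability at least $1-\delta$, this modification of C${}^2$UCB satisfies
$R^\alpha(T)=\tilde O(C(Rd\sqrt{kT}+Bdk))$.
\end{theorem}

The proof sums the bonuses of the played arms by means of the inequality
\begin{equation}\label{eq:potential}
\sum_{t\in[T]}\sum_{i\in I_t}\min\{1/k,\ w_t(i)^2\}\le2\Gamma .
\end{equation}
The factor $\sqrt d$ in the bonus protects against an arm that is aligned with the
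current estimation error. An adaptive environment can produce such an arm in any
given round. We will prevent it from doing so often.

\subsection{Improved Confidence Sets}

Until Section~\ref{sec:lower} we assume $T\ge d$. If $T<d$, giving the oracle the
constant vector $B$ already yields $R^\alpha(T)\le2CBkT=2C\Phi$, by
\eqref{eq:round} below. Fix a parameter $\kappa\in[1,T/d]$, and put
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=1+\lceil\log_2T\rceil,\qquad a=R\sqrt{\kappa\log(4NT/\delta)},\qquad
\beta=R\sqrt{6\Gamma+4\log(4T/\delta)},\\
\eps=\frac{\kappa d}{2kKT},\qquad \gamma=\frac{\ell\beta}{4\sqrt{\eps\Gamma}} .
\end{gathered}
\end{equation}
Let $W_t=V_{t-1}+\kappa A_t$ and $P_t=V_{t-1}W_t^{-1}$. For the arm $i$ shown in
round $s$, start from $u_s(s,i)=x_s(i)$ and $y_s(s,i)=0$. For $t\ge s$, set
\begin{equation}\label{eq:record}
u_{t+1}(s,i)=P_tu_t(s,i),\qquad
y_{t+1}(s,i)=y_t(s,i)+\kappa\sum_{j\in I_t}r_t(j)\,x_t(j)^\top W_t^{-1}u_t(s,i).
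\end{equation}
The vector $x_s(i)-u_t(s,i)$ is the part of $x_s(i)$ that has been measured since
round $s$, and $y_t(s,i)$ estimates its mean reward. Define the nested polyhedra
\[
\cC_t=\bigl\{\theta:\ |y_{t'}(s,i)-\theta^\top(x_s(i)-u_{t'}(s,i))|\le a\,w_s(i)
\ \text{ for all } s<t'\le t,\ i\in[N]\bigr\}
\]
and the constrained ridge estimate
\begin{equation}\label{eq:estimate}
\hat\theta_t=\argmin_{\theta\in\cC_t}\cL_t(\theta),\qquad
\cL_t(\theta)=\lambda\|\theta\|_2^2+\sum_{s<t}\sum_{i\in I_s}(r_s(i)-\theta^\top x_s(i))^2 .
\end{equation}
If $\cC_t$ is empty, we set $\hat\theta_t=0$. Each weight in \eqref{eq:record} is
fixed before the reward it multiplies is drawn. For this reason $a$ needs no factor
$\sqrt d$.

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta/2$, we have $\theta^*\in\cC_T$.
\end{lemma}

Since the sets are nested and convex, the total squared movement of the estimate
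along a sequence of rounds is small.

\begin{lemma}\label{lem:move}
Fix $t_1<\dots<t_n$ in $[T]$. Let $\theta_j=\hat\theta_{t_j}$ for $j\le n$, and let
$\theta_{n+1}=\theta^*$. Outside an event of probability at most $\delta/(4T)$, if
$\theta^*\in\cC_T$, then
$\sum_{j\in[n]}\|\theta_{j+1}-\theta_j\|^2_{V_{t_j-1}}\le\beta^2$.
\end{lemma}

\subsection{Improved Error Bound}

It remains to control the unmeasured parts $u_t(s,i)$. We do this with a second
design matrix. Let $G_1=\lambda I$ and $g_t(i)=\|x_t(i)\|_{G_t^{-1}}$, and define
\begin{equation}\label{eq:G}
F_t=\begin{cases}
\eps\sum_{i\in[N]}x_t(i)x_t(i)^\top/g_t(i)^2&\text{if }N\le dk,\\
\eps kG_t&\text{otherwise,}\end{cases}
\qquad G_{t+1}=P_t(G_t-F_t+\kappa A_t)P_t^\top .
\end{equation}
Arms with $x_t(i)=0$ are omitted whenever we divide by $g_t(i)$. Write
$P_{s,t}=P_{t-1}\cdots P_s$ and $P_{t,t}=I$, so that $u_t(s,i)=P_{s,t}x_s(i)$.

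\begin{lemma}\label{lem:G}
For every $t$, we have $0\prec G_t\preceq V_{t-1}$. For any sets $J_s\subseteq[N]$
of size at most $k$ and any $v\in\mathbb R^d$,
\begin{equation}\label{eq:residual}
\sum_{s\le t}\sum_{i\in J_s}\frac{(v^\top u_t(s,i))^2}{g_s(i)^2}\le\frac{\|v\|_{V_{t-1}}^2}{\eps}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Gpotential}
\sum_{t\in[T]}\sum_{i\in I_t}\min\{1/k,\ \kappa g_t(i)^2\}\le8\kappa\Gamma .
\end{equation}
\end{lemma}

We now define the bonus of an arm and the amount by which its error exceeds the
bonus:
\begin{equation}\label{eq:bonus}
b_t(i)=\min\{\beta w_t(i),\ 2\ell a\,w_t(i)+\gamma g_t(i)^2\},\qquad
e_t(i)=\bigl(|(\theta^*-\hat\theta_t)^\top x_t(i)|-b_t(i)\bigr)_+ .
\end{equation}
The next lemma takes the place of optimism. It applies also to arms that are never
played.

\begin{lemma}\label{lem:excess}
With probability at least $1-\delta$, all sequences of sets $J_t\subseteq[N]$ with
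$|J_t|\le k$ simultaneously satisfy
$\sum_{t\in[T]}\sum_{i\in J_t}e_t(i)\le\ell^2\beta^2/(4\gamma\eps)$.
\end{lemma}
\begin{proof}[Proof sketch]
Write $\theta^*-\hat\theta_s$ as a sum of $\ell$ increments along dyadic grids of
rounds. Each increment is a difference of two points of some $\cC_t$ with $t\ge s$.
The constraints bound its effect on the measured part of $x_s(i)$, and
\eqref{eq:residual} bounds its effect on the rest. Lemma~\ref{lem:move} then sums
the increments of each grid. Appendix~\ref{app} contains the full proofs of all our
results.
\end{proof}

\section{Proposed Algorithm}

Algorithm~\ref{alg} gives the oracle the estimates with their bonuses, truncated to
$[-B,B]$. Besides one oracle call, a round requires matrix arithmetic and one convex
quadratic program with $d$ variables and $O(NT^2)$ linear constraints. The algorithm
uses $S_t$ and $f$ only through the oracle.

\begin{algorithm}[t]
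\caption{Proposed algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $\kappa\in[1,T/d]$ and the parameters in \eqref{eq:params}.
\State $V_0\gets\lambda I$, $G_1\gets\lambda I$ and $\cC_1\gets\mathbb R^d$.
\For{$t=1,\dots,T$}
\State Observe $X_t$ and $S_t$. Compute $\hat\theta_t$ by \eqref{eq:estimate} and $b_t$ by \eqref{eq:bonus}.
\State For $i\in[N]$, let $\hat r_t(i)$ be the point of $[-B,B]$ nearest to $\hat\theta_t^\top x_t(i)+b_t(i)$.
\State Play $I_t=\mathcal O_{S_t}(\hat r_t,X_t)$ and observe $\{r_t(i)\}_{i\in I_t}$.
\State Apply \eqref{eq:record} to all $s\le t$ and $i\in[N]$. Form $\cC_{t+1}$, $V_t$ and $G_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A larger $\kappa$ makes the tests react faster, so that less exploration is needed.
It also widens the tests and increases the number of played arms with large
bonuses. The two costs are
\[
\phi(\kappa)=R\sqrt{dkKT/\kappa},\qquad
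\psi(\kappa)=\max\Bigl\{R\sqrt{\kappa\nu dkT},\
\min\bigl\{Bdk\kappa,\ Rd^{3/2}\sqrt{k\kappa}\bigr\}\Bigr\}.
\]
Let $\kappa_0>0$ be the unique solution of $\phi(\kappa_0)=\psi(\kappa_0)$.

\begin{theorem}\label{thm:main}
Let $\kappa$ be the point of $[1,T/d]$ nearest to $\kappa_0$. Under
Assumptions~\ref{asm:noise} and~\ref{asm:f}, with probability at least $1-\delta$,
Algorithm~\ref{alg} satisfies
\[
R^\alpha(T)=\tilde O(C\Phi)=\tilde O\bigl(C\min\{\Phi_1+\Phi_2+Bdk,\ BkT\}\bigr).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Up to a factor $2C$, the regret is at most the sum of $e_t(i)$ over $I_t^*$ and
$I_t$ plus the sum of $\min\{B,b_t(i)\}$ over $I_t$. The first sum is
$\tilde O(\phi(\kappa))$ by Lemma~\ref{lem:excess}. The second is
$\tilde O(\phi(\kappa)+\psi(\kappa)+Bdk)$ by \eqref{eq:potential} and
\eqref{eq:Gpotential}. Balancing $\phi$ against the three expressions in $\psi$
gives $\Phi_1$ and the two expressions in $\Phi_2$.
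\end{proof}

The regret never exceeds $4CBkT$, so taking $\delta=1/(2T)$ gives the same bound in
expectation.

\section{Lower Bounds}\label{sec:lower}

We now show that each term of $\Phi$ is necessary. In this section $d,k,T\ge1$,
$N\ge2k$ and $R,B,C>0$ are arbitrary, and $LS\ge c_1B\sqrt d$ for a sufficiently
large absolute constant $c_1$. The instances of \citet{takemura21} also use
$LS$ of order $B\sqrt d$. Algorithms may be randomized.

All our instances are \emph{grouped}. This means that there are $\lfloor N/k\rfloor$
disjoint groups of $k$ arms with equal features, and the feasible sets are the
groups. The noise terms are independent $\cN(0,R^2)$ variables,
$f_{r,X}(I)=C\sum_{i\in I}r(i)$, and $\alpha=1$.

The first type of instance divides time into phases and, in a constant fraction of
them, plants a good group whose features are correlated with $\theta^*$. It extends
the lower bound of \citet{jin26} to all $k$, $T$, $R$ and $B$, at the price of a
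logarithmic factor.

\begin{theorem}\label{thm:lb1}
Every algorithm has a grouped instance on which
$\E[R^1(T)]=\Omega(C\min\{\Phi_1,BkT\}/\log(2dT))$.
\end{theorem}

The second type plants a good group only rarely, and the gap may be far above the
noise level $R/\sqrt k$ of a group. A single play then reveals whether a group is
good, but every unsuccessful play is expensive. The construction must ensure that
the other groups reveal nothing, so we make them exactly orthogonal to the planted
one and give their means the same distribution in every phase.

\begin{theorem}\label{thm:lb2}
Every algorithm has a grouped instance on which
$\E[R^1(T)]=\Omega(C\min\{\Phi_2,BkT\}/\log(2dT))$.
\end{theorem}

Together, these instances match Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Every algorithm has a grouped instance on which $\E[R^1(T)]=\Omega(C\Phi/\log(2dT))$.
\end{theorem}
\begin{proof}
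We use a variant of Theorem 6 of \citet{takemura21}. Draw $\theta^*$ uniformly from
$\{-1,1\}^d$. In round $t\le d$, offer groups whose features are $B$ and $-B$ times
the $t$-th unit vector, and offer zero features afterwards. The expected regret is
$CBk\min\{d,T\}$. Since
$\Phi\le\min\{\Phi_1,BkT\}+\min\{\Phi_2,BkT\}+Bk\min\{d,T\}$, the worst of this
instance and those of Theorems~\ref{thm:lb1} and~\ref{thm:lb2} proves the theorem.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, the minimax regret of the CCS problem
with adaptively chosen features for every $N\ge2k$ and every horizon. For long
horizons, the rate $d\sqrt{kT}$ is optimal only when $\log(N/k)$ is nearly of order
$d$. For shorter horizons, playing many arms at once produces regimes with growth
$T^{1/3}$ and $T^{1/4}$.

Our lower bounds use adaptive features and grouped constraints. They do not rule out
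smaller regret for features fixed in advance or for matroid constraints. In
particular, we do not know whether $\Phi_2$ is necessary for partition matroids.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Batson et~al.(2012)]{batson12}
J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 2012.
\bibitem[Chan et~al.(2021)]{chan21}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett, and M.~I. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
\bibitem[Chase and Mehalel(2024)]{chase24}
Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
\bibitem[Chu et~al.(2011)]{chu11}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
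\bibitem[Deshpande et~al.(2018)]{deshpande18}
Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem[Garivier and Moulines(2011)]{garivier11}
A.~Garivier and E.~Moulines. On upper-confidence bound policies for switching bandit problems. \emph{ALT}, 2011.
\bibitem[Jin(2026)]{jin26}
T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Li et~al.(2019)]{li19}
Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem[Qin and Zhang(2026)]{qin26}
H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
\bibitem[Qin et~al.(2014)]{qin14}
L.~Qin, S.~Chen, and X.~Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. \emph{SDM}, 2014.
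\bibitem[Takemura et~al.(2021)]{takemura21}
K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. \emph{AAAI}, 2021. arXiv:2101.07957.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Known Results}

The determinant--trace inequality \citep[Lemma 10]{abbasi11} gives
$\log\det(V_T/\lambda)\le\Gamma$. Note also that $d\le\Gamma$. If $M$ has
nonnegative eigenvalues, then $\det(I+M)\ge1+\tr M$, and Bernoulli's inequality gives
\begin{equation}\label{eq:bernoulli}
\det(I+cM)\le\det(I+M)^c\qquad(c\ge1).
\end{equation}
Since $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$, every $G\succ0$ and $c>0$ satisfy
\begin{equation}\label{eq:onestep}
\sum_{i\in I_t}\min\{1/k,\ c\|x_t(i)\|^2_{G^{-1}}\}
\le\min\{1,\ c\tr(G^{-1}A_t)\}\le2\log\det(I+cG^{-1}A_t).
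\end{equation}
Summing this with $G=V_{t-1}$ and $c=1$ proves \eqref{eq:potential}.

We also use three standard facts. A nonnegative supermartingale that starts at $1$
ever reaches $z$ with probability at most $1/z$ (Ville's inequality). Total
variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality). The
length $\chi_h$ of a standard Gaussian vector in $\mathbb R^h$ satisfies
$\PP(|\chi_h/\sqrt h-1|>1/3)\le2e^{-h/16}$ (the Chernoff bound).

\subsection{Proof of Lemma~\ref{lem:valid}}

Fix $(s,i)$, drop it from the notation, and let $w=w_s(i)$. The case $w=0$ is
trivial, so assume $w>0$. Put $v_t=W_t^{-1}u_t$ and
$c_{t,j}=\kappa x_t(j)^\top v_t$ for $j\in I_t$. These are $\cF_t$-measurable. We
have $u_t=W_tv_t$ and $u_{t+1}=V_{t-1}v_t$, so
$u_t-u_{t+1}=\kappa A_tv_t=\sum_{j\in I_t}c_{t,j}x_t(j)$. Hence
\[
M_t:=y_t-{\theta^*}^\top(x_s(i)-u_t)=\sum_{t'=s}^{t-1}\sum_{j\in I_{t'}}c_{t',j}\eta_{t'}(j).
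\]
Expanding $W_tV_{t-1}^{-1}W_t\succeq V_{t-1}+2\kappa A_t$ gives
\[
\|u_t\|^2_{V_{t-1}^{-1}}\ge\|v_t\|^2_{V_{t-1}}+2\kappa\|v_t\|^2_{A_t}
=\|u_{t+1}\|^2_{V_{t-1}^{-1}}+\frac2\kappa\sum_{j\in I_t}c_{t,j}^2
\ge\|u_{t+1}\|^2_{V_t^{-1}}+\frac2\kappa\sum_{j\in I_t}c_{t,j}^2 .
\]
Therefore $Q_t:=\sum_{t'=s}^{t-1}\sum_jc_{t',j}^2\le\kappa w^2/2$ for all $t$.

For each of the $\cF_s$-measurable values $z=\pm2a/(R^2\kappa w)$,
Assumption~\ref{asm:noise} shows that $\exp(zM_t-z^2R^2Q_t/2)$, $t\ge s$, is a
supermartingale. If $|M_t|>aw$, one of these two processes exceeds
$\exp(a^2/(R^2\kappa))=4NT/\delta$. Ville's inequality and a union bound over the
two signs and the $NT$ pairs $(s,i)$ finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:move}}

We may assume $t_1=1$, because adding this round only adds a nonnegative term. Let
$U_j=V_{t_j-1}$ and $D_j(\theta)=\cL_{t_j}(\theta)-\cL_{t_j}(\theta^*)$. For $j<n$,
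put
\begin{align*}
Z_j(\theta)&=D_j(\theta)-D_{j+1}(\theta)
=\sum_{t_j\le s<t_{j+1}}\sum_{i\in I_s}
\Bigl(2\eta_s(i)(\theta-\theta^*)^\top x_s(i)-\bigl((\theta-\theta^*)^\top x_s(i)\bigr)^2\Bigr),\\
Y_j&=\max_{\theta\in\mathbb R^d}\Bigl(Z_j(\theta)-\tfrac12\|\theta-\theta_j\|^2_{U_j}\Bigr).
\end{align*}
We first bound $\sum_jY_j$ by the method of mixtures, as in \citet{abbasi11}. The
function maximized in $Y_j$ is a concave quadratic with Hessian $-2H_j$, where
$H_j=U_j/2+(U_{j+1}-U_j)$. Thus
\[
\int\exp\Bigl(\frac{Z_j(\theta)-\frac12\|\theta-\theta_j\|_{U_j}^2}{2R^2}\Bigr)d\theta
=e^{Y_j/(2R^2)}\,\frac{(2\pi R^2)^{d/2}}{\sqrt{\det H_j}} .
\]
For fixed $\theta$, Assumption~\ref{asm:noise} gives
$\E[e^{Z_j(\theta)/(2R^2)}\mid\cF_{t_j}]\le1$. Since $\theta_j$ and $U_j$ are
$\cF_{t_j}$-measurable, the integral has conditional expectation at most
$(2\pi R^2)^{d/2}/\sqrt{\det(U_j/2)}$. By \eqref{eq:bernoulli} with $c=2$, we have
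$\det H_j/\det(U_j/2)\le(\det U_{j+1}/\det U_j)^2$. It follows that
\[
\E\Bigl[e^{Y_j/(2R^2)}\,\frac{\det U_j}{\det U_{j+1}}\Bigm|\cF_{t_j}\Bigr]\le1 .
\]
The variable inside is $\cF_{t_{j+1}}$-measurable, so the product over $j$ has
expectation at most $1$. By Markov's inequality, with probability at least
$1-\delta/(4T)$,
\begin{equation}\label{eq:Y}
\sum_{j<n}Y_j\le2R^2\bigl(\Gamma+\log(4T/\delta)\bigr).
\end{equation}

Now suppose $\theta^*\in\cC_T$. For every $j\le n$, the point $\theta_j$ minimizes
$D_j$ over the convex set $\cC_{t_j}$, and this set contains $\theta_{j+1}$. Writing
$q_j=\|\theta_{j+1}-\theta_j\|_{U_j}^2$, we obtain
$q_j\le D_j(\theta_{j+1})-D_j(\theta_j)$. For $j=n$, this reads
$q_n\le-D_n(\theta_n)$. For $j<n$, we have $Z_j(\theta_{j+1})\le Y_j+q_j/2$, so
\[
q_j/2\le D_{j+1}(\theta_{j+1})-D_j(\theta_j)+Y_j .
\]
Summing gives $\frac12\sum_{j\le n}q_j\le-D_1(\theta_1)+\sum_{j<n}Y_j$. Finally,
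$-D_1(\theta_1)\le\lambda S^2\le R^2\Gamma$, and \eqref{eq:Y} yields
$\sum_jq_j\le\beta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:G}}

Suppose $G_t\succ0$. In both cases of \eqref{eq:G},
\begin{equation}\label{eq:F}
\tr(G_t^{-1}F_t)\le\eps kK=\frac{\kappa d}{2T}\le\frac12,\qquad
\eps\sum_{i\in J}\frac{x_t(i)x_t(i)^\top}{g_t(i)^2}\preceq F_t\quad\text{whenever }|J|\le k.
\end{equation}
For $N>dk$, the second statement uses $x_t(i)x_t(i)^\top\preceq g_t(i)^2G_t$. The
first statement implies $F_t\preceq G_t/2$. Since $P_t$ is invertible, we get
$G_{t+1}\succ0$.

Next we show by induction that
\begin{equation}\label{eq:invariant}
G_t+\sum_{s<t}P_{s,t}F_sP_{s,t}^\top\preceq V_{t-1}.
\end{equation}
This holds for $t=1$. If it holds for $t$, then the left side for $t+1$ equals
\[
P_t\Bigl(G_t+\sum_{s<t}P_{s,t}F_sP_{s,t}^\top+\kappa A_t\Bigr)P_t^\top
\preceq P_tW_tP_t^\top=V_{t-1}W_t^{-1}V_{t-1}\preceq V_{t-1}\preceq V_t .
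\]
In particular, $G_t\preceq V_{t-1}$. Since $F_t\preceq G_t$, \eqref{eq:invariant}
also gives $\sum_{s\le t}P_{s,t}F_sP_{s,t}^\top\preceq V_{t-1}$. With \eqref{eq:F},
this proves \eqref{eq:residual}.

For \eqref{eq:Gpotential}, take determinants in \eqref{eq:G}:
\[
\log\frac{\det G_{t+1}}{\det G_t}=2\log\det P_t+\log\det(I-G_t^{-1}F_t)
+\log\det\bigl(I+\kappa(G_t-F_t)^{-1}A_t\bigr).
\]
By \eqref{eq:bernoulli}, the first term is at least
$-2\kappa\log(\det V_t/\det V_{t-1})$. The second is at least $-\kappa d/T$, by
\eqref{eq:F} and the inequality $\log(1-z)\ge-2z$ on $[0,1/2]$. The third is at
least $\frac12\sum_{i\in I_t}\min\{1/k,\kappa g_t(i)^2\}$, by \eqref{eq:onestep} and
$G_t-F_t\preceq G_t$. Summing over $t$ and using $G_{T+1}\preceq V_T$, we obtain
\[
\frac12\sum_{t\in[T]}\sum_{i\in I_t}\min\{1/k,\kappa g_t(i)^2\}
\le\Gamma+2\kappa\Gamma+\kappa d\le4\kappa\Gamma ,
\]
which is \eqref{eq:Gpotential}. \qed

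\subsection{Proof of Lemma~\ref{lem:excess}}

For $0\le j<\ell$, let $\cT_j$ consist of $T$ and the multiples of $2^j$ in $[T]$.
These grids are nested, with $\cT_0=[T]$ and $\cT_{\ell-1}=\{T\}$. Apply
Lemma~\ref{lem:valid}, and apply Lemma~\ref{lem:move} to the $\ell\le T$ grids and
to the $T$ singletons. All the conclusions hold together with probability at least
$1-\delta$. The rest of the proof is deterministic.

Let $\lceil s\rceil_j$ be the least element of $\cT_j$ that is at least $s$. For
$j<\ell-1$ and $t\in\cT_j$, put
$v_{j,t}=\hat\theta_{\lceil t\rceil_{j+1}}-\hat\theta_t$. Put
$v_{\ell-1,T}=\theta^*-\hat\theta_T$. Then
\begin{equation}\label{eq:chain}
\theta^*-\hat\theta_s=\sum_{j=0}^{\ell-1}v_{j,\lceil s\rceil_j},\qquad
\sum_{t\in\cT_j}\|v_{j,t}\|^2_{V_{t-1}}\le\beta^2\quad\text{for each }j.
\end{equation}
The inequality follows from Lemma~\ref{lem:move}, because $\lceil t\rceil_{j+1}$ is
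either $t$ or the successor of $t$ in $\cT_j$.

Let $t=\lceil s\rceil_j$. The vector $v_{j,t}$ is a difference of two points of
$\cC_t$, so $|v_{j,t}^\top(x_s(i)-u_t(s,i))|\le2aw_s(i)$. This also holds for $t=s$,
where the left side is zero. By the AM--GM inequality,
\[
|v_{j,t}^\top x_s(i)|\le2aw_s(i)+\frac\gamma\ell g_s(i)^2
+\frac{\ell}{4\gamma}\cdot\frac{(v_{j,t}^\top u_t(s,i))^2}{g_s(i)^2}.
\]
If $b_s(i)=2\ell aw_s(i)+\gamma g_s(i)^2$, summing over $j$ gives
\[
e_s(i)\le\frac\ell{4\gamma}\sum_{j=0}^{\ell-1}
\frac{\bigl(v_{j,\lceil s\rceil_j}^\top u_{\lceil s\rceil_j}(s,i)\bigr)^2}{g_s(i)^2}.
\]
If instead $b_s(i)=\beta w_s(i)$, then $e_s(i)=0$, because Lemma~\ref{lem:move} for
$\{s\}$ gives $\|\theta^*-\hat\theta_s\|_{V_{s-1}}\le\beta$. So the last display
holds in both cases. Sum it over $s$ and $i\in J_s$, and for each $j$ group the
rounds by $t=\lceil s\rceil_j$. By \eqref{eq:residual} and \eqref{eq:chain},
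\[
\sum_{s\in[T]}\sum_{i\in J_s}e_s(i)
\le\frac\ell{4\gamma\eps}\sum_{j=0}^{\ell-1}\sum_{t\in\cT_j}\|v_{j,t}\|^2_{V_{t-1}}
\le\frac{\ell^2\beta^2}{4\gamma\eps},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove an explicit bound for every $\kappa$.

\begin{theorem}\label{thm:explicit}
For any $\kappa\in[1,T/d]$, Algorithm~\ref{alg} always satisfies
$R^\alpha(T)\le4CBkT$. With probability at least $1-\delta$, it also satisfies
\[
\frac{R^\alpha(T)}C\le6\ell\beta\sqrt{\Gamma/\eps}+2\min\{\beta,2\ell a\}\sqrt{2\Gamma kT}
+\min\bigl\{16B\kappa k\Gamma,\ 4Bk\Gamma+8\beta\Gamma\sqrt{\kappa k}\bigr\}.
\]
\end{theorem}
\begin{proof}
Comparing both sides with the coordinatewise maximum of $r$ and $r'$,
Assumption~\ref{asm:f} gives
$f_{r,X_t}(I)\le f_{r',X_t}(I)+C\sum_{i\in I}(r(i)-r'(i))_+$. We use this for
$I_t^*$, then the oracle guarantee
$\alpha f_{\hat r_t,X_t}(I_t^*)\le f_{\hat r_t,X_t}(I_t)$, and then the same
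inequality for $I_t$. The result is
\begin{equation}\label{eq:round}
\alpha f_{r_t^*,X_t}(I_t^*)-f_{r_t^*,X_t}(I_t)
\le C\sum_{i\in I_t^*}(r_t^*(i)-\hat r_t(i))_++C\sum_{i\in I_t}(\hat r_t(i)-r_t^*(i))_+ .
\end{equation}
The right side is at most $4CBk$. Since $r_t^*(i)\in[-B,B]$, we also have
$(r_t^*(i)-\hat r_t(i))_+\le e_t(i)$ and
$(\hat r_t(i)-r_t^*(i))_+\le2\min\{B,b_t(i)\}+e_t(i)$. Lemma~\ref{lem:excess} for
$(I_t^*)_t$ and $(I_t)_t$ now gives
\begin{equation}\label{eq:decomp}
\frac{R^\alpha(T)}C\le\frac{\ell^2\beta^2}{2\gamma\eps}
+2\sum_{t\in[T]}\sum_{i\in I_t}\min\{B,b_t(i)\}.
\end{equation}

Call a pair $(t,i)$ with $i\in I_t$ \emph{narrow} if $\kappa g_t(i)^2\le1/k$, and
\emph{wide} otherwise. Narrow pairs satisfy $w_t(i)^2\le g_t(i)^2\le1/k$. Over these
pairs, \eqref{eq:potential} and the Cauchy--Schwarz inequality give
$\sum w_t(i)\le\sqrt{2\Gamma kT}$, and \eqref{eq:Gpotential} gives
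$\sum g_t(i)^2\le8\Gamma$. Since
$b_t(i)\le\min\{\beta,2\ell a\}w_t(i)+\gamma g_t(i)^2$, the narrow pairs contribute
at most $\min\{\beta,2\ell a\}\sqrt{2\Gamma kT}+8\gamma\Gamma$ to the sum in
\eqref{eq:decomp}.

By \eqref{eq:Gpotential}, there are at most $8\kappa k\Gamma$ wide pairs, so they
contribute at most $8B\kappa k\Gamma$. We also bound their contribution in a second
way. By \eqref{eq:potential}, at most $2k\Gamma$ of them have $w_t(i)^2>1/k$, and
these contribute at most $2Bk\Gamma$. The others contribute at most
$\beta\sum w_t(i)\le\beta\sqrt{8\kappa k\Gamma\cdot2\Gamma}=4\beta\Gamma\sqrt{\kappa k}$.

Substitute these bounds into \eqref{eq:decomp}. The choice of $\gamma$ gives
$\ell^2\beta^2/(2\gamma\eps)+16\gamma\Gamma=6\ell\beta\sqrt{\Gamma/\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Gamma=\tilde O(d)$, $\beta=\tilde O(R\sqrt d)$ and
$a=\tilde O(R\sqrt{\kappa(1+\log(N/k))})$. Hence
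$\min\{\beta,2\ell a\}=\tilde O(R\sqrt{\kappa\nu})$, and Theorem~\ref{thm:explicit}
gives
\[
R^\alpha(T)=\tilde O\bigl(C\min\{\phi(\kappa)+\psi(\kappa)+Bdk,\ BkT\}\bigr).
\]
The function $\phi$ decreases and $\psi$ increases. There are three cases.

If $\kappa_0<1$, then $\phi(1)\le\psi(1)\le R\sqrt{\nu dkT}+Bdk\le\Phi_1+Bdk$,
because $\nu\le K$.

If $\kappa=\kappa_0$, let $z=\phi(\kappa)=\psi(\kappa)$. When
$z=R\sqrt{\kappa\nu dkT}$, we get $z^2=\phi(\kappa)R\sqrt{\kappa\nu dkT}=\Phi_1^2$.
Otherwise $z^3\le\phi(\kappa)^2Bdk\kappa=R^2Bd^2k^2KT$ and
$z^2\le\phi(\kappa)Rd^{3/2}\sqrt{k\kappa}=R^2d^2k\sqrt{KT}$, so $z\le\Phi_2$.

If $\kappa_0>T/d$, then $\psi(\kappa)\le\phi(\kappa)=Rd\sqrt{kK}=:z$. The first
expression in $\Phi_2$ equals $(z^2\cdot BkT)^{1/3}$. The second is at least $z$,
because $K\le d\le T$. Thus $\min\{z,BkT\}\le\Phi_2$.

In each case the bound is $\tilde O(C\Phi)$.
\end{proof}

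\subsection{Proofs of Theorems~\ref{thm:lb1} and~\ref{thm:lb2}}

\paragraph{Reduction.}
Let $\sigma=R/\sqrt k$, $n_0=\lfloor N/k\rfloor\ge2$ and
$\omega=\lceil576\log(10^6dT^2)\rceil$. In a grouped instance, the deviations of the
$k$ rewards from their average are independent of that average and of the past.
They can therefore be counted as part of the learner's own randomness. The instance
is then an LB instance with $n_0$ actions and noise $\cN(0,\sigma^2)$, with its
regret multiplied by $Ck$. So it suffices to prove LB lower bounds of
$\Omega(\rho_1/\omega)$ and $\Omega(\rho_2/\omega)$, where
\[
\rho_1=\min\{BT,\ \sigma(K\nu)^{1/4}\sqrt{dT}\},\qquad
\rho_2=\min\{BT,\ (\sigma^2Bd^2KT)^{1/3},\ \sigma d(KT)^{1/4}\}.
\]
We may use fewer than $n_0$ actions, by repeating one of them. Our features will
have norm $O(B)$ and our parameters norm $O(\sqrt d)$. Rescaling the two in opposite
directions meets the bounds $L$ and $S$.

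If $T<d$, the hypercube instance described in the proof of Theorem~\ref{thm:lower}
has LB regret $BT\ge\rho_1,\rho_2$. If $T\ge d$ and $d<8\omega$, then
$\rho_1,\rho_2\le8\omega\min\{BT,\sigma\sqrt T\}$. In this case use one coordinate,
with $\theta^*=\pm1$ and actions $\pm\Delta$, where
$\Delta=\min\{B,\sigma/(2\sqrt T)\}$. The two signs have KL divergence at most
$1/2$. For a uniform sign, every round is therefore wrong with probability at least
$1/4$, and the regret is at least $\Delta T/2$. From now on we assume
$8\omega\le d\le T$.

\paragraph{Construction.}
The parameters are positive integers $q,p,m,H$ and positive reals $\pi,\Delta$. With
$h=\lfloor d/(8q)\rfloor$, they must satisfy
\begin{equation}\label{eq:conditions}
h\ge\omega,\quad p\le h,\quad(p+1)^q\le n_0,\quad m\le\frac{4h}\omega,\quad H\le T,
\quad\pi\le\frac12,\quad\Delta\le\frac B{5q}.
\end{equation}
Put $\tau=\lfloor T/H\rfloor$, $c=1/\sqrt{2m}$ and $\xi=3\Delta/(c\sqrt h)$. Then
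$\xi^2=18m\Delta^2/h\le72\Delta^2/\omega$.

Let $\theta^*=(1,\vartheta)$ with $\vartheta\sim\cN(0,I_{d-1})$. There are at most
$H$ phases of $\tau$ rounds, after which all features are zero. The actions do not
change within a phase. By the \emph{history} we mean all features, actions and
rewards so far, together with the variables $i_j^*$ and $z_j$ (defined below) of the
completed phases. Claim~\ref{clm:posterior} shows inductively that
$\vartheta\sim\cN(\mu,\Lambda^{-1})$ given the history at the start of a phase. Let
$\zeta=\Lambda^{1/2}(\vartheta-\mu)$.

Take the span of the eigenvectors of $\Lambda$ with eigenvalue at most
$4\tr\Lambda/d$, and intersect it with $(\Lambda^{1/2}\mu)^\perp$. This space has
dimension at least $3d/4-2\ge2qh$. In it, choose mutually orthogonal subspaces
$E_1,\dots,E_q$ of dimension $h+p-1$, which we call \emph{blocks}. For each block
$j$, generate an orthonormal frame $o_{j,1},\dots,o_{j,p}$ with fresh randomness, as
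follows.
\begin{enumerate}
\item Let $i_j^*=0$ with probability $1-\pi$. Otherwise draw $i_j^*$ uniformly from
$[p]$, and call the block and the phase \emph{planted}.
\item Draw the vectors $o_{j,i}$, $i\in[p]\setminus\{i_j^*\}$, as a uniformly random
orthonormal system in $E_j$.
\item If the block is planted, let $\Pi_j$ be the projection onto the orthogonal
complement of these vectors in $E_j$, which has dimension $h$. Draw
$\zeta_j'\sim\cN(0,I_{d-1})$, and set
$z_j=\Pi_j(c\zeta+\sqrt{1-c^2}\,\zeta_j')$ and $o_{j,i_j^*}=z_j/\|z_j\|_2$.
\end{enumerate}
Block $j$ has a safe option $0$ with feature $(\Delta,0)$, and risky options
$i\in[p]$ with features $(0,\xi\Lambda^{1/2}o_{j,i})$. An action picks one option in
each block, and its feature is the sum of their features. The mean, or
\emph{value}, of the safe option is $\Delta$. The value of risky option $i$ is
$v_{j,i}=\xi o_{j,i}^\top\zeta$, because $o_{j,i}\perp\Lambda^{1/2}\mu$. A round is
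\emph{risky} if its action contains a risky option. A \emph{mistake} is a pair of a
round and a block $j$ in which the chosen option is not $i_j^*$. Let $M$ be the total
number of mistakes.

\begin{claim}\label{clm:posterior}
Condition on the history at the start of a phase.
\begin{enumerate}
\item[(a)] The frames are independent of $(i_j^*)_j$. Given both, the values
$v_{j,i}$ are independent. They have law $\cN(0,\xi^2)$ if $i\ne i_j^*$. A planted
value has the law of $\xi(c\chi_h+\sqrt{1-c^2}\,Z)$, where $Z\sim\cN(0,1)$ is
independent of $\chi_h$.
\item[(b)] After the phase, $\vartheta$ is again conditionally Gaussian. If the
phase has $n'$ risky rounds, the new precision matrix $\Lambda'$ satisfies
\[
\tr\Lambda'\le\Bigl(1+\frac{\mathbf 1\{\text{the phase is planted}\}}m
+\frac{9mn'\Delta^2}{h^2\sigma^2}\Bigr)\tr\Lambda .
\]
\end{enumerate}
\end{claim}
\begin{proof}
Steps 1 and 2 are independent of $\zeta\sim\cN(0,I)$. Given their outcomes, the
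$z_j$ are independent standard Gaussian vectors in mutually orthogonal spaces. Their
directions are uniform and independent of their lengths. Hence the frames are
independent and uniform whatever the indices $i_j^*$ are, and the lengths
$\|z_j\|_2$ are independent copies of $\chi_h$. Given also the $z_j$, we have
$\zeta\sim\cN(c\sum_jz_j,\ I-c^2\Pi)$, where $\Pi=\sum_j\Pi_j$ and the sums run over
the planted blocks. The frame vectors are orthonormal eigenvectors of this
covariance matrix. The unplanted ones have eigenvalue $1$ and are orthogonal to the
mean, and the planted ones have eigenvalue $1-c^2$. This proves (a).

Given these variables, the rewards are linear observations of $\vartheta$ with
Gaussian noise, and the actions depend only on observed data. By Bayes' rule, the
posterior is Gaussian with
\[
\Lambda'=\Lambda+\frac{c^2}{1-c^2}\Lambda^{1/2}\Pi\Lambda^{1/2}
+\frac1{\sigma^2}\sum_t\bar x_t\bar x_t^\top ,
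\]
where $\bar x_t$ consists of the last $d-1$ coordinates of the played feature. We
have $c^2/(1-c^2)\le1/m$. Also $\bar x_t=0$ unless the round is risky, and
$\|\bar x_t\|_2^2\le4q\xi^2\tr\Lambda/d\le9m\Delta^2\tr\Lambda/h^2$. This proves (b).
\end{proof}

Call an unplanted risky value \emph{good} if it lies in $[-\Delta/2,\Delta/2]$, and
a planted value \emph{good} if it lies in $[3\Delta/2,9\Delta/2]$. By
Claim~\ref{clm:posterior}(a), each value fails to be good with probability at most
\begin{equation}\label{eq:bad}
2e^{-\Delta^2/(8\xi^2)}+2e^{-h/16}\le4e^{-\omega/576}\le\frac{4\cdot10^{-6}}{dT^2}.
\end{equation}

\begin{claim}\label{clm:phase}
Let $n_\Delta=p\max\{1,\sigma^2/\Delta^2\}$ and $\bar n=\min\{n_\Delta,\pi\tau\}$.
Given the history at the start of a phase, the expected number of mistakes in each
block during that phase is at least $\bar n/800$.
\end{claim}
\begin{proof}
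Fix a block $j$. By Claim~\ref{clm:posterior}(a), we can generate its values by
drawing $p$ unplanted values and one planted value independently of $i_j^*$, and
substituting the planted value in position $i_j^*$ if $i_j^*\ne0$. By
\eqref{eq:bad}, these $p+1$ numbers are all good with probability at least $1/2$.
Condition on such numbers, on the frames, and on the indices and values of the other
blocks. Let $\PP_i$ be the law of the phase when $i_j^*=i$, and let $\tau_i$ count
the uses of option $i$ in block $j$. It suffices to show that the conditional
expected number of mistakes is at least $\bar n/400$.

If $\sum_{i\in[p]}\E_0\tau_i\ge\bar n/200$, this follows from $1-\pi\ge1/2$.
Otherwise, at least half of the indices $i\in[p]$ satisfy
$\E_0\tau_i\le\bar n/(100p)$. Fix such an $i$. The laws $\PP_0$ and $\PP_i$ differ
only through the value of option $i$, which changes by at most $5\Delta$. If
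$\sigma\le\Delta$, their total variation distance is at most
$\PP_0(\tau_i\ge1)\le1/100$. If $\sigma>\Delta$, then
$\mathrm{KL}(\PP_0\|\PP_i)\le25\Delta^2\,\E_0\tau_i/(2\sigma^2)\le1/8$, so the
distance is at most $1/4$. Since $\bar n\le\tau/2$, Markov's inequality gives
$\PP_0(\tau_i\ge\tau/2)\le1/100$. Hence $\PP_i(\tau_i<\tau/2)\ge1/2$, and
$\E_i[\tau-\tau_i]\ge\tau/4$. These indices have total probability at least $\pi/2$,
so the expected number of mistakes is at least $\pi\tau/8\ge\bar n/8$.
\end{proof}

The Gaussian construction is unbounded. The next claim turns it into a valid
instance.

\begin{claim}\label{clm:valid}
Suppose that every phase that is run is preceded by at most $m$ planted phases and
at most $n'$ risky rounds, where $mn'\Delta^2=O(h^2\sigma^2)$. Suppose also that
$\E M\ge q/3200$. Then some valid instance has expected regret $\Omega(\Delta\,\E M)$.
\end{claim}
\begin{proof}
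By Claim~\ref{clm:posterior}(b), $\tr\Lambda=O(d)$ at the start of every phase.
Since $\xi\le\Delta$, all features have norm $O(q\Delta)=O(B)$. Let $\mathcal G$ be
the event that $\|\vartheta\|_2\le2\sqrt d$ and all values are good. There are at
most $qpH\le dT$ values, so \eqref{eq:bad} and the tail bound for $\chi_{d-1}$ give
$\PP(\mathcal G^c)\le10^{-5}/T$.

For a fixed $\vartheta$ with $\|\vartheta\|_2\le2\sqrt d$, consider the environment
that follows the construction, computing $(\mu,\Lambda)$ by the Gaussian update
formulas. As soon as it generates a phase with a value that is not good, it discards
that phase and offers zero features until the end. Its mean rewards are at most
$9q\Delta/2\le B$ in absolute value, so it is a valid instance. On $\mathcal G$ it
agrees with the construction, and each mistake costs at least $\Delta/2$. Since
$M\le qT$, some $\vartheta$ has expected regret at least
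$(\Delta/2)\E[M\mathbf 1_{\mathcal G}]\ge(\Delta/2)(\E M-10^{-5}q)$.
\end{proof}

We record two estimates. First, $h\ge d/(16q)$. Second, for $q=1$ the choice
$p=\min\{n_0-1,h\}$ satisfies $p\ge K/16$, because $n_0-1\ge N/(3k)$.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
If $n_0\le d$, take $q=1$ and $p=\min\{n_0-1,h\}$. In this case $\nu\le\omega$. If
$n_0>d$, take
$q=\min\{\lfloor\log n_0/\log d\rfloor,\lfloor d/(8\omega)\rfloor\}$ and $p=h$. In
this case $q=\Omega(\nu/\omega)$ and $qp\ge d/16$. In both cases the first three
conditions of \eqref{eq:conditions} hold, and $q^2p=\Omega(K\nu/\omega)$. Set
\[
H=m=\Bigl\lceil\frac h{\omega\sqrt p}\Bigr\rceil,\qquad\pi=\frac12,\qquad
\Delta=\min\Bigl\{\frac B{5q},\ \sigma\sqrt{\frac{h\sqrt p}{\omega T}}\Bigr\},
\]
and run all $H$ phases. Since $m\le2h/\omega\le T$, the other conditions of
\eqref{eq:conditions} hold. Since $m\le2h/\sqrt p$, we have
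$mT\Delta^2\le2h^2\sigma^2$.

Moreover, $n_\Delta\ge p\sigma^2/\Delta^2\ge\omega\sqrt p\,T/h\ge T/m\ge\tau$. So
Claim~\ref{clm:phase} gives $\E M\ge qH\tau/1600\ge qT/3200$. By
Claim~\ref{clm:valid} with $n'=T$, some instance has regret $\Omega(q\Delta T)$.
Finally,
\[
q\Delta T\ge\min\Bigl\{\frac{BT}5,\ \frac\sigma4(q^2p)^{1/4}\sqrt{\frac{dT}\omega}\Bigr\}
=\Omega(\rho_1/\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Write $\rho=\rho_2$. If $\rho<Bd$, the hypercube instance suffices, so assume
$\rho\ge Bd$. Let $\bar\Delta=\min\{B,\sigma^2d^2/\rho\}$. We claim that
\begin{equation}\label{eq:rho}
\rho\le\bar\Delta T,\qquad\rho\bar\Delta\le\sigma^2d^2,\qquad
\rho^3\le\sigma^2d^2KT\bar\Delta,\qquad\rho^2\le\sigma^2dKT .
\end{equation}
The first inequality follows from $\rho\le BT$ and
$\rho^2\le\sigma^2d^2\sqrt{KT}\le\sigma^2d^2T$. The second is immediate. The third
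follows from $\rho^3\le\sigma^2Bd^2KT$ and $\rho^4\le\sigma^4d^4KT$. The fourth
follows from $\rho^3\le\sigma^2dKT\cdot Bd$ and $Bd\le\rho$.

Take $q=1$, $p=\min\{n_0-1,h\}$, and
\[
\Delta=\frac{\bar\Delta}5,\qquad n=\frac\rho{\omega\bar\Delta},\qquad\pi=\frac nT,
\qquad H=\Bigl\lceil\frac n{n_\Delta}\Bigr\rceil,\qquad m=\lceil4\pi H\rceil .
\]
Then $8\le d/\omega\le n\le T/\omega$, so $\pi\le1/2$ and $H\le T$. Also
$m\le3+4n^2/(Tn_\Delta)$. Using $n_\Delta\ge p\sigma^2/\Delta^2$, $p\ge K/16$ and the
fourth inequality in \eqref{eq:rho}, we get $m\le3+4d/\omega^2\le4h/\omega$. Thus
\eqref{eq:conditions} holds. Using $n_\Delta\ge K/16$ and the second and third
inequalities in \eqref{eq:rho}, we get
\begin{equation}\label{eq:budget}
mn\Delta^2\le3\rho\bar\Delta+\frac{64\rho^3}{\bar\Delta KT}\le67\sigma^2d^2=O(h^2\sigma^2).
\end{equation}

Run a phase only if fewer than $m$ earlier phases were planted and fewer than $n$
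mistakes have been made. This rule depends only on the history. Before any phase
that is run, the planted phases contain at most $(m-1)\tau\le4\pi H\tau\le4n$ rounds.
Every risky round of an unplanted phase is a mistake. So there have been at most
$n'=5n$ risky rounds.

It remains to bound $\E M$. If $\PP(M\ge n)\ge1/4$, then $\E M\ge n/4$. Suppose not.
The expected number of planted phases is at most $\pi H\le m/4$, so their number
reaches $m$ with probability at most $1/4$. Each of the $H$ phases is therefore run
with probability at least $1/2$. Since $n_\Delta\ge n/H$ and $\pi\tau\ge n/(2H)$,
Claim~\ref{clm:phase} gives $\E M\ge(H/2)\cdot n/(1600H)=n/3200$.

In either case, \eqref{eq:budget} and Claim~\ref{clm:valid} give an instance with
regret $\Omega(n\Delta)=\Omega(\rho_2/\omega)$.
\end{proof}

\end{document}
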